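# TACO on Wide Networks: Boosting in the Lazy Scaling and Convex Peeling under μP

Claude

*Autonomous unpublished manuscript*

## Abstract

The TACO optimizer of Jiang et al. (2026) changes one entry in each column of a weight matrix per step. Its existing theory suggests that it behaves like Adam and obeys the maximal update parametrization (μP). We show that at large width it reverses the picture known for dense optimizers.

We first consider two-layer networks with a smooth activation and a fixed readout, in the scalings where dense training is lazy. With small steps and accurate gradients, history-free TACO performs nearly exact steepest descent in a variation norm on functions. For every bounded input distribution and every smooth, Lipschitz, convex loss, a sufficiently wide softplus network trained in this way competes with all two-layer ReLU networks of a given norm. It needs polynomially many samples, and polynomially many steps when the readout weights have order one. The required width depends on the distribution, and our explicit bound on it is exponential. On a family of tasks in dimension $d$, at width $\exp(\mathrm{poly}(d))$, TACO needs $O(d^4)$ steps. SGD, Adam and Muon need $2^{\Omega(d)}$ steps at their standard learning-rate scalings.

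Under μP, TACO stalls. Consider one Gaussian-initialized tanh or softsign layer of width $m$, trained on a fixed number $r\ge2$ of nondegenerate inputs. No learning rate changes its output by a constant in $o(m^{2/(r+1)})$ steps, and a softsign example attains this exponent.

## 1 Introduction

Memory-efficient optimizers are usually judged by how well they imitate Adam at a lower cost. TACO (Jiang et al., 2026) is an extreme case. It is steepest descent in the $1\to1$ operator norm, so each column changes only at its largest gradient entry. In a $5120\times5120$ matrix, this is 0.02% of the weights. Even so, it fine-tunes models with up to 32B parameters using a single learning rate.

Jiang et al. give two explanations. When the loss depends on one fixed input, TACO and an Adam proxy reach the same weights, provided both converge to the same output. When the selected entries, or *winners*, are balanced across rows, the update has the spectral norm that μP prescribes. Both hypotheses are restrictive. In their measurements on feed-forward expansion layers, one row typically wins 20–26% of all columns, at every model size.

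For dense optimizers, large-width behavior depends on the output scale. A large scale gives lazy training, in which the network stays close to its linearization. The mean-field scale of μP gives feature learning (Chizat et al., 2019; Yang and Hu, 2021; Yang and Littwin, 2023). These theories describe averages over neurons, whereas TACO takes a maximum over them.

> *What does a greedy one-sparse optimizer learn when the network becomes wide?*

The answer comes from the neurons that TACO has not yet changed. At a large output scale, a few neurons suffice to fit the task. The others form a reserve, and the column-wise maximum searches this reserve for the best new feature. Under μP with bounded activations, a constant fraction of the neurons must move. The maximum reaches only the outer layers of their point cloud, so progress is slow.

Our contributions are as follows.

*(i)* **Steepest descent in function space.** On sufficiently wide two-layer networks with a smooth activation and a fixed readout, we identify TACO in the lazy scaling with boosting. We prove a global convergence bound for smooth, Lipschitz, convex losses. It covers minibatches and the truncated gradient history used in practice (Section 3).

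*(ii)* **Global implicit bias.** In the same networks, full-batch vanilla TACO with small steps on the exponential loss approaches the best margin per unit of weight change among all weight matrices (Theorem 4).

*(iii)* **Separation from dense optimizers.** At exponential width in the lazy scaling, TACO can be exponentially faster than SGD, Adam and Muon at their standard learning-rate scalings (Theorem 5). If outputs are stochastically rounded, SGD and Adam at these scalings can be simulated at polynomial width, even under μP (Theorem 6).

*(iv)* **A sharp obstruction to μP.** For one Gaussian-initialized layer and $r$ fixed nondegenerate inputs, column-wise top-$k$ training needs $\Omega((m/k)^{2/(r+1)})$ steps to reach a constant fraction of the neurons. The exponent is attained (Theorem 7). In deep Gaussian tanh networks on such data, a fixed number of spectrally bounded vanilla steps has a vanishing effect (Theorem 8).

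## 2 Related Work

**Greedy approximation and boosting** fit a network by repeatedly adding the unit most correlated with the residual (Barron, 1993; Lee et al., 1996; Bengio et al., 2005; Bach, 2017). These methods use an explicit search or an oracle for that unit. We show that TACO supplies the oracle while training the hidden layer of a fixed nonlinear network. Our convergence recursion follows Zhang and Yu (2005), and the link between boosting and margins is classical (Rosset et al., 2004). Edelman et al. (2023) interpret width as parallel search in sparse parity learning.

**Global convergence beyond kernels.** Known general results for gradient training are qualitative and conditional on convergence (Chizat and Bach, 2018, 2020), or they use an additional mechanism. Examples are added noise (Mei et al., 2018), re-initialization of neurons (Wei et al., 2019) and multiplicative weight updates (Chizat, 2022). Wei et al. obtain a polynomial time bound for a perturbed flow at infinite width. Our bound is for discrete steps at finite width, without perturbation or regularization. For steepest descent on homogeneous networks, Tsilivis et al. (2025) prove convergence to generalized KKT points of the margin problem. Theorem 4 gives approximate global optimality in our setting.

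**Limits of linearized models.** Our lower bound for dense optimizers uses the orthogonality method of Yehudai and Shamir (2019) and Daniely and Malach (2020). Theorem 6 uses shared random rounding, as in Impagliazzo et al. (2022).

**Width scaling and convex peeling.** Yang and Littwin (2023) classify the limits of entrywise optimizers. Dey et al. (2024) adapt μP to fixed random masks, and Xu et al. (2026) study row and column normalization. The exponent $2/(r+1)$ is known for the number of convex layers of a random point set (Dalal, 2004; Calder and Smart, 2020). To our knowledge, its connection to sparse training is new.

## 3 TACO as Steepest Descent in Function Space

**Setup and notation.** Data $(x,y)$ follow a distribution $P$, with $x\in\mathbb R^n$ and $\|x\|_2\le1$. The matrix $W\in\mathbb R^{m\times n}$ has rows $w_i$, and its initial value $W_0$ has rows $w_i^0$. For fixed signs $a_i$ and an output scale $\alpha>0$, let

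$$f_W(x)=f_0(x)+\alpha\sum_{i=1}^m a_i\big[\phi(w_i\cdot x)-\phi(w_i^0\cdot x)\big],\qquad \mathcal L(f)=\mathbb E\,\ell(f(x),y).\tag{1}$$

The initial model $f_0$ is any function with finite loss. The choice $f_0(x)=\alpha\sum_i a_i\phi(w_i^0\cdot x)$ gives an ordinary two-layer network. The *lazy scaling* is $\alpha m\to\infty$, and μP is $\alpha=1/m$.

Let $\mathcal H_q$ keep the $q$ entries of largest magnitude in each column. Let $\mathcal S_k$ keep the signs of the $k$ largest, where $k\le q$. Both set all other entries to zero. Given a minibatch gradient $\hat G_t$ and $\mu\in[0,1)$, we study

$$\hat M_t=\mu M_{t-1}+(1-\mu)\hat G_t,\qquad M_t=\mathcal H_q(\hat M_t),\qquad W_{t+1}=W_t-\eta\,\mathcal S_k(M_t),\tag{2}$$

with $M_{-1}=0$, in exact arithmetic. The case $k=1$ is TACO, with its factor $m/n$ absorbed into $\eta$. Larger $k$ gives the top-$k$ variants of Jiang et al., for which we use the same name. *Vanilla* means $\mu=0$ and $q=k$. We write $f_t=f_{W_t}$ and call

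$$h=\alpha k\eta$$

the effective step size.

**Assumption 1 (Regularity).** The derivative $\phi'$ is bounded by 1, is 1-Lipschitz, and has total variation at most 2. The loss is nonnegative and convex in its first argument. Its derivative $\ell'$ in that argument is bounded by 1 and is 1-Lipschitz.

Softplus, tanh, the logistic loss and the Huber loss satisfy these conditions.

**From weights to functions.** Define the variation norm

$$\|g\|_{\mathcal V}=\inf\Big\{\max_j\|\nu_j\|_{\rm TV}\ :\ g(x)=\sum_{j=1}^n x_j\int\phi'(w\cdot x)\,d\nu_j(w)\Big\},$$

where the $\nu_j$ are signed measures on $\mathbb R^n$. Put

$$c_j(f,w)=\mathbb E\big[\ell'(f(x),y)\,x_j\,\phi'(w\cdot x)\big],\qquad \mathcal G(f)=\sum_j\sup_{w\in\mathbb R^n}|c_j(f,w)|.$$

Convexity of the loss gives

$$\mathcal L(f+g)\ge\mathcal L(f)-\|g\|_{\mathcal V}\,\mathcal G(f).\tag{3}$$

The $(i,j)$ entry of the gradient is $\alpha a_ic_j(f_W,w_i)$. Thus TACO maximizes $|c_j|$ over the current rows, while $\mathcal G$ maximizes it over all possible rows.

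**Definition 1 (Covering).** The matrix $W_0$ is *$(\rho,K)$-covering* if, for every $w\in\mathbb R^n$, at least $K$ rows satisfy $\mathbb E|\phi'(w\cdot x)-\phi'(w_i^0\cdot x)|\le\rho$.

**Lemma 1 (Wide layers are covering).** *Let Assumption 1 hold, and let the rows of $W_0$ be independent $N(0,I_n)$. For every $P$ and $\rho\in(0,1)$, there is $p>0$, independent of $m$, such that $W_0$ is $(\rho,pm)$-covering with probability at least $1-e^{-pm/4}/p$.*

*If $\phi$ is softplus and $P(|u\cdot x|\le s)\le As$ for all unit vectors $u$ and all $s>0$, one can take $\log(1/p)\le\mathrm{poly}(n,A,1/\rho)$.*

**Convergence of TACO.** Suppose each step uses $b$ fresh samples. For an absolute constant $C_0$, set

$$\zeta(b)=C_0\,n\sqrt{\frac{\log(2b)}{b}},\qquad \delta=n\rho+\frac{3\big(\zeta(b)+n(h+\eta)\big)}{(1-\mu)^2}.$$

For exact gradients, set $\zeta=0$.

**Theorem 1 (Function-space steepest descent).** *Let Assumption 1 hold and let $W_0$ be $(\rho,knT)$-covering. For every $t<T$, the iteration (2) satisfies*

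$$\|f_{t+1}-f_t\|_{\mathcal V}\le h,\qquad \mathbb E\mathcal L(f_{t+1})\le\mathbb E\mathcal L(f_t)-(1-\mu)h\,\mathbb E\mathcal G(f_t)+h\delta.$$

By (3), no change of variation norm $h$ can decrease the loss by more than $h\mathcal G$. Vanilla TACO attains this decrease up to $h\delta$. The theorem does not require the selected neurons to stay near their initial values.

**Theorem 2 (Global convergence).** *Under the hypotheses of Theorem 1, for every $B\ge h$ and every $g$ with $\|g\|_{\mathcal V}\le B$,*

$$\mathbb E\mathcal L(f_T)\le\mathcal L(f_0+g)+\mathcal L(f_0)\Big(\frac{B}{B+hT}\Big)^{1-\mu}+hT\delta.$$

Let $\mathcal N_B$ be the set of ReLU networks $\sum_l\beta_l\,\mathrm{relu}(u_l\cdot x)$, of any finite width, with $\sum_l|\beta_l|\|u_l\|_2\le B$.

**Corollary 3 (Learning two-layer networks).** *Let Assumption 1 hold with softplus activation, $f_0=0$, $\ell(0,y)\le1$ and independent $N(0,I_n)$ initial rows. Fix $P$, $B\ge1$ and $\varepsilon\in(0,1)$. Suppose $\alpha m\to\infty$ and $k=o(m)$. Vanilla TACO, with a suitable constant step size, satisfies*

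$$\limsup_{m\to\infty}\mathbb E\mathcal L(f_T)\le\inf_{g\in\mathcal N_B}\mathcal L(g)+\varepsilon$$

*when run for $T$ full-batch steps on one sample of size $N$, where*

$$N=\tilde O\Big(\frac{n^2B^2}{\varepsilon^4}\Big),\qquad T=O\Big(\frac{nB^2}{\varepsilon^3}\max\Big\{1,\frac1{\alpha k}\Big\}\Big).$$

The sample size is independent of the width and of $P$. So is the number of steps when $\alpha=k=1$, or in the standard scaling $\alpha=m^{-1/2}$ with $k=\lceil\sqrt m\rceil$. The total computation need not be polynomial, since the width may be very large.

## 4 Implicit Bias, Separation, and μP-scaling of TACO

**Implicit bias.** For $N$ points with labels $y_l\in\{\pm1\}$, let

$$\gamma^\star=\sup_{\|g\|_{\mathcal V}\le1}\ \min_l y_lg(x_l).$$

The norm $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column.

**Theorem 4 (Globally optimal margin).** *Let $\phi$ satisfy Assumption 1 and let $f_0=0$. Suppose $W_0$ is $(\rho/N,knT)$-covering for the empirical distribution. Every matrix $W$ satisfies*

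$$\min_l y_lf_W(x_l)\le\gamma^\star\alpha\|W-W_0\|_{1\to1}.$$

*Full-batch vanilla TACO on the exponential loss satisfies $\alpha\|W_T-W_0\|_{1\to1}\le hT$ and*

$$\min_l y_lf_T(x_l)\ge hT\big(\gamma^\star-n(\rho+h+\eta)\big)-\log N.$$

**Separation from Adam and Muon.** In (1), the learning rates that give a width-independent change of the output are

$$\frac{\eta_0}{\alpha^2m}\ \text{ for SGD},\qquad \frac{\eta_0}{\alpha m}\ \text{ for Adam},\qquad \frac{\eta_0}{\alpha\sqrt m}\ \text{ for Muon}.\tag{4}$$

The gradient has Frobenius norm at most $\alpha\sqrt m$. Adam's direction has bounded entries when its decay parameters satisfy $\beta_1^2<\beta_2$, which we assume. Muon's direction has Frobenius norm at most $\sqrt n$. Hence each of the three moves $W$ by $O(\eta_0\sqrt n/(\alpha\sqrt m))$ in Frobenius norm per step.

Let $n=d+1$ and $x=(\xi,1)/\sqrt n$, with $\xi$ uniform on $[-1,1]^d$. Each nonempty $S\subseteq[d]$ defines a task with label

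$$y_S=\operatorname{sign}\cos\Big(\pi\sum_{j\in S}\xi_j\Big).$$

**Theorem 5 (Exponential separation).** *Take softplus, the logistic loss, $f_0=0$ and independent $N(0,I_n)$ initial rows. Fix $\mu$. There is a constant $C$ such that the following holds with probability at least $0.99$ over $W_0$, for all large $d$, all $m\ge\exp(d^C)$ and all $\alpha\in[m^{-1/2},1]$.*

*(a) For every $S$, TACO with $k=\lceil1/\alpha\rceil$, any $q\ge k$ and a suitable step size reaches $\mathbb E\mathcal L(f_T)\le0.01$ in $O(d^4)$ steps, with batch size $\tilde O(d^5)$.*

*(b) For all but at most $2^{d/2}$ sets $S$, every $W$ with $\|W-W_0\|_F\le2^{d/5}/(\alpha\sqrt m)$ has $\mathcal L(f_W)\ge\log2-2^{-d/20}$.*

Thus SGD, Adam and Muon with the rates (4) need $\eta_0T=\Omega(2^{d/5}/\sqrt d)$, at every batch size. The single-input equivalence of TACO and Adam does not extend to general data.

One may ask whether feature learning lets Adam make the same use of width. Call a training procedure *neuron-wise* if its output is $f_t=\frac1m\sum_i u_i^t$ and each function $u_i^t$ is determined by the state of neuron $i$. Each state is updated by a deterministic rule, using only that state and the inputs, labels and network outputs of the current batch.

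**Theorem 6 (Width saturates for neuron-wise training).** *Consider $T$ steps of a neuron-wise procedure with batch size $b$. Suppose $|u_i^t(x)|\le\Lambda$ whatever the neuron receives, and the outputs passed to the neurons are stochastically rounded to $\tau\mathbb Z$. Run the same procedure on $m'$ neurons drawn with replacement from the initial ones, and call its output $f'_t$. The runs can be coupled so that, for every $x$,*

$$\mathbb E|f'_T(x)-f_T(x)|\le\frac{\Lambda}{\sqrt{m'}}\Big(1+\frac{2Tb\Lambda}{\tau}\Big).$$

With the rates (4), SGD and Adam are neuron-wise with

$$u_i(x)=\alpha m\,a_i[\phi(w_i\cdot x)-\phi(w_i^0\cdot x)],\qquad \Lambda=O(\eta_0T\sqrt n).$$

This holds for every $\alpha$, including μP. If $\eta_0$, $T$, $b$ and $1/\tau$ are polynomial, a polynomial number of neurons therefore reproduces the run. For an efficiently computable implementation, a polynomial-step guarantee like Corollary 3 would give an efficient learner for two-layer networks. Cryptographic evidence indicates that none exists (Daniely and Vardi, 2021). In Theorems 1 and 2, the same rounding only adds $\sqrt n\,\tau$ to $\zeta$.

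**μP-scaling.** We now set $\alpha=1/m$. The number of columns may grow with $m$, so there may be enough winners to reach every row in one step.

**Assumption 2 (Fixed nondegenerate data).** There are $r\ge2$ training inputs, with $r$ fixed. Their Gram matrix has eigenvalues bounded away from zero, uniformly in $m$. The initial rows are independent $N(0,I_n)$. The activation is $C^1$, and outside a locally finite set it is $C^2$ with $\phi''\ne0$.

This includes tanh, softplus, GELU and the softsign function $u/(1+|u|)$.

**Theorem 7 (Peeling law).** *Let $\alpha=1/m$.*

*(a) Let Assumption 2 hold. Run (2) with any differentiable loss, any minibatches from the training set, any $\mu$ and any step sizes. If*

$$T=o\big((m/q)^{2/(r+1)}\big),$$

*then the fraction of rows ever changed tends to zero in probability. If $\phi$ is also bounded, then $\sup_x|f_T(x)-f_0(x)|\to0$ in probability.*

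*(b) For each $r\ge2$, there is a softsign instance of Assumption 2, with $n=m$ and a linear loss, that attains this exponent. For $k=o(m)$, vanilla TACO with a suitable step size changes an output by a positive constant within $O((m/k)^{2/(r+1)}\log m)$ steps, with probability tending to one. The logarithm can be omitted when $k\ge\log m$.*

For unbounded $\phi$, part (a) and Cauchy–Schwarz show that a constant change in the output forces the root-mean-square (RMS) change in the features to diverge. For $n=m$, $k=1$ and fixed $q$, the winners occupy $o(m)$ rows. The balanced-winner assumption of Jiang et al. then fails whenever a constant fraction of the columns is nonzero.

The obstruction persists when all hidden layers of a deep network are trained.

**Theorem 8 (No feature-learning limit in deep tanh networks).** *Let $z^l=\tanh(W^lz^{l-1})$ for $l=1,\dots,L$ and $f=a^\top z^L/m$. Initialize each $W^l\in\mathbb R^{m\times m}$ with independent $N(0,1/m)$ entries, and fix an independent readout $a\sim N(0,I_m)$. Take $r$ training inputs whose Gram matrix, divided by $m$, is a fixed positive definite matrix.*

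*Train all $W^l$ for a fixed number of steps by vanilla TACO with $k=o(m)$, any minibatches and any layerwise step sizes. If $\max_{t,l}\|W_t^l-W_0^l\|_2$ is bounded in probability, then on the training inputs the RMS change of every $z^l$ and the change of $f$ tend to zero in probability.*

## 5 Conclusion

Column-wise selection changes what a wide network can learn. In the lazy scaling, it makes training a sufficiently wide two-layer network a form of boosting, with global guarantees. Under μP, on a fixed nondegenerate data set, it slows training by a power of the width.

The results have two main limitations. The positive theorems need very large widths and a fixed readout, and the peeling exponent weakens as the data set grows. It remains open how much TACO gains at polynomial width by repeatedly improving the same neuron.

---

## A Theoretical Analysis and Proofs

**Organization of the Appendix.** Section A.1 proves the covering and sampling estimates. Section A.2 proves the convergence results. Section A.3 treats implicit bias and separation, and Section A.4 treats μP.

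### A.1 Covering and Sampling

Both estimates use the representation

$$\phi'(w\cdot x)=\phi'(-\infty)+\int\mathbf 1\{w\cdot x>s\}\,d\phi'(s).\tag{5}$$

It expresses each function $x\mapsto\phi'(w\cdot x)$ as a signed mixture, of total mass at most 3, of indicators of affine halfspaces. The constant function is such an indicator on the unit ball.

**Proof of Lemma 1.** Write $D(w,w')=\mathbb E|\phi'(w\cdot x)-\phi'(w'\cdot x)|$. Then $D(w,w')\le\|w-w'\|_2$.

Halfspaces have finite VC dimension, so their indicators are totally bounded in $L^1(P)$ (Dudley, 1978). The closed absolutely convex hull of a totally bounded set is totally bounded. By (5), there is therefore a finite $3\rho/4$-net $u_1,\dots,u_J$ for $D$.

Choose $p\le1/J$ so that each Euclidean ball of radius $\rho/4$ around a net point has Gaussian mass at least $2p$. By the Chernoff bound, a given ball contains fewer than $pm$ rows with probability at most $e^{-pm/4}$. A union bound proves the first claim.

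For the second claim, set $\lambda=\log(4/\rho)$ and $R=4A\lambda/\rho$. Given $\|w\|_2>R$, put $w'=Rw/\|w\|_2$. The function $\phi'$ is logistic, so its values at $w\cdot x$ and $w'\cdot x$ differ by at most $e^{-\lambda}$ when $|w'\cdot x|>\lambda$. Hence

$$D(w,w')\le e^{-\lambda}+A\lambda/R=\rho/2.$$

We may thus use a Euclidean $\rho/4$-net of the ball of radius $R$. It has at most $(1+8R/\rho)^n$ points. Each associated ball has Gaussian mass at least $\exp(-(R+1)^2/2-Cn\log(2n/\rho))$. ∎

**Lemma 2 (Width-independent sampling error).** *Let $\phi$ satisfy Assumption 1. Let $x_1,\dots,x_b$ lie in the unit ball, let $|\chi_l|\le1$, and let $\sigma_l$ be independent uniform signs. If $C_0$ is large enough, then*

$$\sum_j\mathbb E\sup_w\Big|\frac1b\sum_l\sigma_l\chi_l\,x_{l,j}\,\phi'(w\cdot x_l)\Big|\le\frac{\zeta(b)}2.$$

**Proof.** Affine halfspaces cut out at most $(b+1)^{n+1}$ subsets of the sample. By (5) and the sub-Gaussian maximal inequality, the $j$th term is at most

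$$\frac3b\sqrt{2\log\big(2(b+1)^{n+1}\big)}\,\Big(\sum_l x_{l,j}^2\Big)^{1/2}.$$

By Cauchy–Schwarz, the last factors sum over $j$ to at most $\sqrt{nb}$. ∎

### A.2 Function-Space Descent and Global Convergence

For any $W,W'$, the fundamental theorem of calculus gives

$$f_{W'}(x)-f_W(x)=\sum_jx_j\sum_i\alpha a_i(W'-W)_{ij}\int_0^1\phi'\big((w_i+s(w_i'-w_i))\cdot x\big)\,ds.$$

Consequently,

$$\|f_{W'}-f_W\|_{\mathcal V}\le\alpha\|W'-W\|_{1\to1}.\tag{6}$$

**Proof of Theorem 1.** The first claim follows from (6). For the second, put $\bar\mu=1-\mu$ and $\gamma_{t,ij}=a_ic_j(f_t,w_i^t)$.

*Step 1: the effect of one update.* Let $\Delta_i$ be row $i$ of $\Delta=W_{t+1}-W_t$. Since $\|x\|_1\le\sqrt n$,

$$\max_i|\Delta_i\cdot x|\le\eta\sqrt n,\qquad\sum_i|\Delta_i\cdot x|\le k\eta\sqrt n.$$

Thus the output changes by at most $h\sqrt n$. It differs from its first-order expansion by at most $\frac\alpha2\sum_i(\Delta_i\cdot x)^2\le h\eta n/2$. Assumption 1 gives

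$$\mathcal L(f_{t+1})\le\mathcal L(f_t)+\alpha\sum_{i,j}\Delta_{ij}\gamma_{t,ij}+\frac{hn}2(h+\eta).\tag{7}$$

The same bounds give $|\gamma_{t+1,ij}-\gamma_{t,ij}|\le\sqrt n(h+\eta)\,\mathbb E|x_j|$, so

$$\sum_j\max_i|\gamma_{t+1,ij}-\gamma_{t,ij}|\le n(h+\eta).\tag{8}$$

*Step 2: the truncated history.* Let $\zeta_t=\sum_j\max_i|\hat G_{t,ij}/\alpha-\gamma_{t,ij}|$. Conditioning on the past, symmetrizing and applying Lemma 2 gives $\mathbb E\zeta_t\le\zeta(b)$.

Each entry of $\hat M_t$ is an exponential average over the steps since that entry was last discarded. For some $s_0\le t$ depending on $(t,i,j)$,

$$\hat M_{t,ij}=\bar\mu\sum_{s=s_0}^t\mu^{t-s}\hat G_{s,ij}=\alpha\,(\theta_{ij}\gamma_{t,ij}+e_{ij}),\qquad\theta_{ij}=1-\mu^{t-s_0+1}\in[\bar\mu,1].$$

Put $e_j=\max_i|e_{ij}|$. By (8),

$$\mathbb E\sum_je_j\le\bar\mu\sum_{s=0}^t\mu^{t-s}\big(\mathbb E\zeta_s+(t-s)n(h+\eta)\big)\le\zeta(b)+\frac{\mu}{\bar\mu}\,n(h+\eta).\tag{9}$$

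Let $\lambda_j$ be the $k$th largest of the numbers $|\gamma_{t,ij}|$ in column $j$. Every selected entry of that column satisfies $|\hat M_{t,ij}|/\alpha\ge\bar\mu\lambda_j-e_j$. Therefore

$$\operatorname{sign}(\hat M_{t,ij})\,\gamma_{t,ij}\ge\frac{|\hat M_{t,ij}|}{\alpha\theta_{ij}}-\frac{e_j}{\theta_{ij}}\ge\bar\mu\lambda_j-\frac{2e_j}{\bar\mu}.$$

Sum over the $k$ selected entries in each column and use (7) and (9). This yields

$$\mathbb E\mathcal L(f_{t+1})\le\mathbb E\mathcal L(f_t)-\bar\mu h\,\mathbb E\sum_j\lambda_j+\frac{3h}{\bar\mu^2}\big(\zeta(b)+n(h+\eta)\big).\tag{10}$$

*Step 3: the unchanged neurons.* Before step $t$, at most $kn(T-1)$ rows have changed. For any $w$, at least $k$ of the $knT$ rows that cover $w$ are therefore still at their initial values. Each satisfies $|\gamma_{t,ij}|\ge|c_j(f_t,w)|-\rho$.

Taking the supremum over $w$ in each column gives $\sum_j\lambda_j\ge\mathcal G(f_t)-n\rho$. Substitution into (10) completes the proof. ∎

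**Proof of Theorem 2.** Let $E_t=\mathbb E\mathcal L(f_t)-\mathcal L(f_0+g)$. Since $\|f_0+g-f_t\|_{\mathcal V}\le B+ht$, inequality (3) gives $E_t\le(B+ht)\,\mathbb E\mathcal G(f_t)$. By Theorem 1,

$$E_{t+1}\le\Big(1-\frac{\bar\mu h}{B+ht}\Big)E_t+h\delta.$$

The factors lie in $[0,1]$, and their product is at most

$$\exp\Big(-\bar\mu\sum_{t<T}\frac h{B+ht}\Big)\le\Big(\frac B{B+hT}\Big)^{\bar\mu}.$$

Unrolling the recursion and using $E_0\le\mathcal L(f_0)$ proves the claim. ∎

**Proof of Corollary 3.** For $g\in\mathcal N_B$, the functions

$$g_\lambda(x)=\sum_l\beta_l\,(u_l\cdot x)\,\phi'(\lambda u_l\cdot x)$$

have variation norm at most $B$ and converge uniformly to $g$ as $\lambda\to\infty$. Hence the bound of Theorem 2 applies with comparator $g$.

For a small absolute constant $c$, set

$$\rho=\frac{c\varepsilon^2}{nB},\qquad h=\rho\min\{1,\alpha k\},\qquad T=\Big\lceil\frac{4B}{\varepsilon h}\Big\rceil.$$

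Then $\eta\le\rho$, $hT\le5B/\varepsilon$ and $knT=O(\max\{k,1/\alpha\})=o(m)$.

For each fixed sample, Lemma 1 shows that $W_0$ is $(\rho,knT)$-covering for the empirical distribution with probability tending to one. By dominated convergence, the same holds jointly over the sample and $W_0$. On this event, Theorem 2 with exact empirical gradients gives

$$\hat{\mathcal L}(f_T)\le\hat{\mathcal L}(g)+\varepsilon/2,$$

where $\hat{\mathcal L}$ is the empirical loss. Off this event, $\hat{\mathcal L}(f_T)\le1+hT\sqrt n$, which is bounded independently of $m$.

Finally, $\|f_T\|_{\mathcal V}\le5B/\varepsilon$. Symmetrization, the contraction inequality and Lemma 2 give

$$\mathbb E\sup_{\|f\|_{\mathcal V}\le5B/\varepsilon}\big(\mathcal L(f)-\hat{\mathcal L}(f)\big)\le\frac{5B}{\varepsilon}\,\zeta(N).$$

The stated $N$ makes this at most $\varepsilon/2$. Since $\mathbb E\hat{\mathcal L}(g)=\mathcal L(g)$, the result follows. ∎

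### A.3 Implicit Bias and Separation

**Proof of Theorem 4.** The upper bound follows from (6) and the definition of $\gamma^\star$. The bound on $\|W_T-W_0\|_{1\to1}$ is the triangle inequality.

Vanilla TACO is unchanged by a positive rescaling of the gradient. We may therefore use the objective $\mathcal L(f)=\log\sum_le^{-y_lf(x_l)}$. Its derivative in $f(x_l)$ is $-\pi_ly_l$ for a probability vector $\pi$. Its second-order remainder is at most half the squared maximum change in the outputs. Thus (7) holds with

$$c_j(f,w)=-\sum_l\pi_ly_l\,x_{l,j}\,\phi'(w\cdot x_l).$$

An average error of $\rho/N$ on the sample implies an error of at most $\rho$ at each point. Step 3 of the proof of Theorem 1 therefore applies. With exact gradients and no history, it gives

$$\mathcal L(f_{t+1})\le\mathcal L(f_t)-h\big(\mathcal G(f_t)-n(\rho+h+\eta)\big).$$

For $\|g\|_{\mathcal V}\le1$, we have $\mathcal G(f_t)\ge\sum_l\pi_ly_lg(x_l)\ge\min_ly_lg(x_l)$. Hence $\mathcal G(f_t)\ge\gamma^\star$. Sum over $t$, and use $\mathcal L(f_0)=\log N$ and $\min_ly_lf_T(x_l)\ge-\mathcal L(f_T)$. ∎

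**Proof of Theorem 5.** *(a)* We first check the anti-concentration condition of Lemma 1. Let $u$ be a unit vector. If $|u_j|\ge1/(4n)$ for some $j\le d$, conditioning on the other coordinates gives $P(|u\cdot x|\le s)\le4n^{3/2}s$. Otherwise $\sum_{j\le d}|u_j|\le1/4$ and $|u_n|\ge3/4$, so $|u\cdot x|\ge1/(2\sqrt n)$. In both cases $A=4n^{3/2}$ works.

The label $y_S$ is a step function of $\sum_{j\in S}\xi_j$ with at most $2d$ jumps of size 2. Almost everywhere, it is therefore a combination of halfspace indicators with total coefficient mass at most $4n$. Each indicator is a bounded almost-everywhere limit of functions $\sqrt n\,x_n\phi'(\lambda u\cdot x)$. Since $\log(1+e^{-5})<0.007$, there is $g$ with

$$\|g\|_{\mathcal V}\le B:=20n^{3/2},\qquad\mathcal L(g)<0.007.$$

Apply Theorem 2 with $hT$ a large constant multiple of $B$, with $h=\rho=c/(nB)$, and with $\zeta(b)\le c/B$. The constants depend only on $\mu$. Since $\alpha k\ge1$, we have $\eta\le h$. The two error terms then total less than $0.003$, with $T=O(n^4)$ and $b=\tilde O(n^5)$.

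Lemma 1 gives $\log(1/p)\le\mathrm{poly}(d)$. As $k\le2\sqrt m$, the required covering holds with probability at least $0.99$ once $m\ge\exp(d^C)$. This event does not depend on $S$.

*(b)* The functions $y_S$ are orthonormal. Indeed, if $j\in S\setminus S'$, integrating over $\xi_j$ averages $y_S$ to zero and leaves $y_{S'}$ fixed.

Let $J(x)$ be the gradient of $f_W(x)$ at $W_0$. Since $\|J(x)\|_F^2\le\alpha^2m$, Bessel's inequality gives

$$\sum_S\|\mathbb E[y_SJ]\|_F^2\le\alpha^2m.$$

Thus all but at most $2^{d/2}$ sets satisfy $\|\mathbb E[y_SJ]\|_F\le\alpha\sqrt m\,2^{-d/4}$. For such a set and any $W$ in the stated ball,

$$\mathbb E[y_Sf_W]\le\|\mathbb E[y_SJ]\|_F\|W-W_0\|_F+\frac\alpha2\|W-W_0\|_F^2\le2^{-d/20}+\frac{2^{2d/5}}{2\alpha m}\le2\cdot2^{-d/20}.$$

The inequality $\log(1+e^{-u})\ge\log2-u/2$ completes the proof. ∎

**Proof of Theorem 6.** Realize stochastic rounding as $v\mapsto\tau\lfloor v/\tau+U\rfloor$, with a fresh uniform $U\in[0,1]$ for each output. Give both runs the same batches and the same rounding variables. Draw the $m'$ indices independently of the wide run.

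Let $\bar f_t$ be the average of the wide run's functions $u_i^t$ over the drawn indices. Conditioning on the wide run gives

$$\mathbb E|\bar f_t(x)-f_t(x)|\le\Lambda/\sqrt{m'}$$

for each batch input and each fixed test input. The rounding variable for a batch input is independent of both values. They therefore round differently with probability at most $\Lambda/(\tau\sqrt{m'})$.

If no disagreement occurs at any of the $Tb$ batch inputs, induction on $t$ shows that the drawn neurons have the same states in both runs. In that case $f'_T=\bar f_T$. Otherwise $|f'_T-f_T|\le2\Lambda$. A union bound gives the result. ∎

### A.4 μP-scaling and Convex Peeling

Call a point $v$ of a finite collection $Y\subset\mathbb R^r$ *$q$-extreme* if, for some $z\ne0$, fewer than $q$ points $v'\in Y$ satisfy $\langle v',z\rangle>\langle v,z\rangle$. The next lemma holds uniformly over subcollections, which lets us handle an adaptive training run.

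**Lemma 3 (Few points can be extreme).** *Let $r\ge2$ and $q\le m$. Let $v_1,\dots,v_m\in\mathbb R^r$ be independent and identically distributed, each with a mark "regular" or "irregular". Suppose their law restricted to the regular mark has bounded density and bounded support. Then*

$$\mathbb E\max_Y\#\{q\text{-extreme points of }Y\}\le Cm\,(q/m)^{2/(r+1)},$$

*where $Y$ ranges over subcollections of the regular points. The constant depends only on $r$ and the two bounds.*

**Proof.** We use the sampling argument of Clarkson and Shor (1989). Keep each point independently with probability $1/(2q)$. Let $Z$ be the largest number of kept regular points on the boundary of one compact convex subset of a fixed ball containing the support.

Fix the points and $Y$. With probability at least $1/(4q)$, a given $q$-extreme point is kept and all points of $Y$ beyond it are dropped. It then lies on the boundary of the convex hull of the kept points of $Y$. The expectation in the lemma is therefore at most $4q\,\mathbb EZ$.

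Put $s=m/q$ and $\omega=s^{-2/(r+1)}$. By Bronshtein (1976), the compact convex subsets of a fixed ball have a Hausdorff $\omega$-net of size at most $\exp(C\omega^{-(r-1)/2})$.

Suppose $K$ is within distance $\omega$ of a net element $K'$. Let $v\in\partial K$ have outer unit normal $u$. The closed ball of radius $\omega$ around $v$ meets $K'$. It also contains $v+\omega u$, which is not interior to $K'$. Thus $\partial K$ lies in the $\omega$-neighborhood of $\partial K'$.

That neighborhood has volume at most $C\omega$. The number $X$ of kept regular points in it is binomial with mean at most $Cs\omega$, so $\mathbb Ee^X\le e^{Cs\omega}$ after enlarging $C$. Taking the maximum over the net gives

$$\mathbb EZ\le C\omega^{-(r-1)/2}+Cs\omega\le C's^{(r-1)/(r+1)}.\qquad∎$$

**Proof of Theorem 7(a).** Let $v_i=(\phi'(w_i^0\cdot x_l))_{l\le r}$ and fix $\varepsilon>0$. Choose a finite union $I$ of compact intervals on which $\phi$ is $C^2$ with $\phi''\ne0$. Call a row regular if all its $r$ initial preactivations lie in $I$.

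By Assumption 2, we can choose $I$ independently of $m$ so that a row is regular with probability at least $1-\varepsilon$. The preactivations have a uniformly bounded joint density. A change of variables on each box of $I^r$ then verifies the hypothesis of Lemma 3.

Call a row *seen* once it has had a nonzero entry in some $M_t$. An unseen row has its initial weights and zero history. For all unseen rows,

$$\hat M_{t,ij}=a_i\langle v_i,z_{t,j}\rangle,$$

where $z_{t,j}\in\mathbb R^r$ does not depend on $i$.

If row $i$ first becomes seen through column $j$, this entry is nonzero, and fewer than $q$ unseen rows have an entry of larger magnitude. Hence $v_i$ is $q$-extreme among the unseen rows, in one of the directions $\pm z_{t,j}$. If the row is regular, it is also $q$-extreme among the unseen regular rows.

By Lemma 3, the expected fraction of rows seen in $T$ steps is at most

$$\varepsilon+C_\varepsilon T(q/m)^{2/(r+1)}.$$

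Let $m\to\infty$ and then $\varepsilon\to0$. Only seen rows can change, which proves the first claim. For bounded $\phi$, each changed row alters the output by at most $2\|\phi\|_\infty/m$, which proves the second. ∎

**Proof of Theorem 7(b).** Constants in this proof depend only on $r$.

*The instance.* Choose $z_1,\dots,z_m\in(0,\infty)^r$, each of norm $m^{-1/2}$, and define the inputs by $x_{l,j}=z_{j,l}$. Divide half of the $z_j$ as evenly as possible among $r$ fixed, linearly independent positive directions. Let the directions of the others form a $Cm^{-1/(r-1)}$-net of the positive part of the unit sphere. The Gram matrix $\sum_jz_jz_j^\top$ then has eigenvalues in $[c,1]$.

Use softsign, the loss $\ell(u,y)=-u$ and full batches. Since $\phi'(u)=(1+|u|)^{-2}$, the points $v_i$ lie in $(0,1]^r$. Their density is bounded, because Gaussian decay dominates the polynomial Jacobian.

Column $j$ selects the $k$ rows with the largest current value of $\langle v_i,z_j\rangle$, and adds $\eta a_i$ to their entries. Each quantity $a_iw_i\cdot x_l$ is therefore nondecreasing. Choose $\eta$ with $\eta\min_{j,l}z_{j,l}\ge m$. With probability tending to one, every changed row has $a_iw_i\cdot x_l\ge m/2$ for all $l$ from then on. Its current vector $v_i$ then has norm at most $1/8$.

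*Removing one shell.* Put $\bar k=\max\{k,\log m\}$ and $\omega=(\bar k/m)^{2/(r+1)}$. Consider the radii $R=\sqrt r-s\omega\ge1/2$, for $s=0,1,\dots$. For each such radius and each unit column direction $u$, consider the cap

$$\{v:\ \|v\|_2\le R,\ \langle v,u\rangle\ge R-C_1\omega\}.$$

Its volume is $O(\omega^{(r+1)/2})=O(\bar k/m)$. There are $O(m^2)$ caps. By the Chernoff bound, with probability tending to one each contains at most $C\bar k$ initial points.

Suppose all unchanged rows have $\|v_i\|_2\le R$, and take one with $\|v_i\|_2>R-\omega$. The net has mesh $O(\sqrt\omega)$, so for a large enough $C_1$ this point lies in one of the caps of radius $R$. Its score in that direction exceeds $1/4$.

While this row remains unselected, the corresponding column selects $k$ rows with at least the same score. Those rows must be unchanged and lie in the cap. Each such step removes $k$ unchanged points from the cap. After $O(\bar k/k)$ steps, all unchanged rows therefore satisfy $\|v_i\|_2\le R-\omega$.

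*Conclusion.* After $O(\bar k/(k\omega))$ steps, every row with initial $\|v_i\|_2>1/2$ has changed. This step count is within the claimed bounds. The changed rows include all those with $|w_i^0\cdot x_1|\le0.4$, which form a constant fraction with probability tending to one. Each of these raises $f(x_1)$ by at least $1/(2m)$, and no row lowers it. ∎

In this instance, the single update $\sqrt m\,\mathrm{diag}(a)$ also raises $f(x_1)$ by a constant, while changing each preactivation by at most 1. It has one entry per column. The slowdown is therefore caused by the selection rule.

**Proof of Theorem 8.** All limits are in probability, and $|\cdot|$ denotes the RMS norm. For a training input, define the backward signals

$$g^L=a,\qquad v^l=g^l\odot(1-z^l\odot z^l),\qquad g^{l-1}=(W^l)^\top v^l.$$

Collecting the $r$ inputs gives a vector $v_i^l\in\mathbb R^r$ for each row.

We use the standard limit at initialization (Yang, 2020). In each layer, the joint empirical law of the preactivations and of $g^l$ converges, together with its moments. In the limit the two are independent, the preactivations are centered Gaussian, and each coordinate of $g^l$ is Gaussian with positive variance.

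The preactivation covariance is positive definite by induction, since tanh of a nondegenerate Gaussian vector has a density. Conditioning on $g^l$ then shows that the limiting law $\nu^l$ of the $v_i^l$ has a density.

Suppose that only $o(m)$ rows of each matrix have changed by time $t$. We prove that the same holds at time $t+1$.

*The signals remain close.* Since tanh is bounded, the changed rows contribute $o(1)$ to $|z_t^l-z_0^l|$. The other rows contribute at most $\|W_0^l\|_2\,|z_t^{l-1}-z_0^{l-1}|$. Hence $|z_t^l-z_0^l|\to0$ in every layer. In the backward pass,

$$g_t^{l-1}-g_0^{l-1}=(W_t^l)^\top(v_t^l-v_0^l)+(W_t^l-W_0^l)^\top v_0^l.$$

The last term involves only $o(m)$ coordinates of $v_0^l$. It tends to zero by the spectral bound and the bounded empirical fourth moment of $v_0^l$. Similarly, $|g_0^l\odot(z_t^l\odot z_t^l-z_0^l\odot z_0^l)|\to0$. Downward induction gives $|v_t^l-v_0^l|\to0$. Thus the empirical law of the current $v_i^l$ still converges to $\nu^l$.

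*Few new rows are selected.* Each gradient column is a linear functional of $v_i^l$. Every row changed at this step is therefore $k$-extreme. Define the halfspace depth

$$H(v)=\min_{\|u\|_2=1}\nu^l\{v':\langle v'-v,u\rangle>0\}.$$

Because $\nu^l$ has a density, $H$ is continuous. It is positive in the interior of the convex hull of the support, and hence $\nu^l$-almost everywhere.

Weak convergence to a law with a density is uniform over convex sets, and in particular over halfspaces (Ranga Rao, 1962). Every $k$-extreme point thus satisfies $H(v)\le k/m+o(1)$. For each $\varepsilon>0$, the fraction of such points is asymptotically at most $\nu^l\{H\le\varepsilon\}$, which tends to zero with $\varepsilon$. This completes the induction.

It follows that $|z_T^l-z_0^l|\to0$ for every $l$. By Cauchy–Schwarz, the output changes by at most $|a|\,|z_T^L-z_0^L|$, which also tends to zero. ∎
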